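\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\nh}{\widehat n}
\newcommand{\tp}{\tau_{\mathrm{pop}}}
\newcommand{\tm}{\tau_{\mathrm{time}}}
\newcommand{\Ca}{C_{\mathrm{avail}}}
\newcommand{\Lat}{\mathsf L}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\RACE}{\mathrm{RACE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{A Short Analysis of Contention Resolution\\ with a Fast-but-Fickle Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contention resolution, each of $n$ anonymous packets needs one collision-free transmission on a shared channel. Biswas, Chaudhary, Hasan, and Young recently added a second channel that is $\rho$ times faster but can evict its users without warning. Their algorithm, RACE, is $O(1)$-competitive in expected latency. It is $O(\rho+\sqrt{n/m})$-competitive in expected switching cost when the offline optimum uses $m\ge1$ intervals of fast-channel availability. The theorem assumes an eviction schedule fixed in advance and a rate $\rho$ between a large multiple of $\log n$ and $O(\sqrt n)$. It also assumes large constant-factor augmentation of the fast channel and a constant minimum length for availability intervals.

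We give a simpler proof for the same algorithm under the same assumptions. The original proof shows by induction that the population estimate stays accurate between updates, using a charging scheme for interrupted batches. We replace these arguments by a telescoping sum and a count of the availability intervals that end before the optimum finishes.
\end{abstract}

\noindent\textbf{Keywords:} Contention resolution, competitive analysis, switching cost, resource augmentation.

\section{Introduction}

A wireless device that borrows spectrum must give it back when the owner returns. Borrowed spectrum can be much faster than the device's own channel, but each forced departure has a cost. Biswas, Chaudhary, Hasan, and Young~\cite{BCHY} model this tradeoff as contention resolution on two channels. Moving packets to the fast channel in large batches saves on admissions, while small batches limit the damage done by an eviction.

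Their algorithm grows its batches gradually and periodically re-estimates the number of remaining packets. The hardest part of its analysis concerns interrupted batches, which may deliver packets that the algorithm never counts. The original proof bounds these deliveries in order to keep the estimate accurate at all times.

\head{Our Problem Statement.} We seek a short, self-contained proof of the main theorem of~\cite{BCHY} that leaves the algorithm unchanged. Our starting point is that uncounted deliveries need no bound: if they make the estimate far too large, then the algorithm has already made the progress that the proof requires.

\subsection{Model}

We use the model of~\cite{BCHY}. At time zero, $n\ge2$ anonymous packets are on the slow channel, and they do not know $n$. A packet is \defn{active} until it succeeds, and the \defn{population} is the number of active packets.

\head{Communication Channels.} The \defn{slow channel} offers one transmission opportunity per \defn{slot}. The \defn{fast channel} splits each slot into $\rho\ge2$ \defn{mini-slots}. A packet succeeds, and leaves, whenever it is the only sender in an opportunity. Packets on a channel learn whether each opportunity was empty, a success, or a collision. A packet occupies one channel at a time. It can enter the fast channel only at a slot boundary and can leave it at any time.

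\head{Evictions.} A schedule, fixed independently of the algorithm's random choices, determines the mini-slots in which the fast channel is available. A maximal interval $[a,e)$ of availability is an \defn{iteration}. When it ends, all packets on the fast channel are \defn{evicted} to the slow channel. Every iteration contains at least $\Ca$ full slots. At each slot boundary, packets on the slow channel see whether the fast channel is available.

\head{Metrics.} The \defn{latency} $\Lat$ is the time of the last success, rounded up to a whole slot. The \defn{switching cost} charges one unit per batch sent to the fast channel and one unit per packet that returns from it. OPT is any collision-free offline schedule of minimum latency, and $m$ is the number of iterations in which it delivers a packet on the fast channel. The online algorithm has $\lambda$ noninterfering fast \defn{subchannels}, which are evicted together, whereas OPT has one. The slow channel is not augmented.

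\subsection{Main Results}

Section~\ref{sec:alg} defines RACE, its parameters, and the bounded quantity $D(\rho)$. Fix any $\delta\in(0,1]$ and $c_{\mathrm{pop}}>0$, and let $\lambda$, $C$, $C'$, $s_{\min}$, and $c_\rho$ be sufficiently large constants.

\begin{theorem}[Theorem 1 of~\cite{BCHY}]\label{thm:main}
Suppose that $c_\rho\log n\le\rho=O(\sqrt n)$ and $\Ca\ge2D(\rho)+8$. Then every instance $I$ satisfies
\[
E[\Lat(\RACE,I)]=O(1)\cdot\Lat(\OPT,I).
\]
If $m\ge1$, it also satisfies
\[
E[\Cost(\RACE,I)]=O\bigl(\rho+\sqrt{n/m}\bigr)\cdot\Cost(\OPT,I).
\]
If $m=0$, the switching cost of RACE is zero with high probability and $O(1)$ in expectation.
\end{theorem}

The bound on $\Ca$ is the one used in~\cite{BCHY}. The original proof also needs $\delta$ to be small and $c_{\mathrm{pop}}$ to be large, and ours needs neither. We do not revisit the separate lower bounds of~\cite{BCHY}.

\section{Related Work}

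\noindent\textbf{The Fast-but-Fickle Channel.} The model, the algorithm, and the theorem are due to Biswas et al.~\cite{BCHY}, whose proof is the only earlier one we know. We keep their outer strategy: show that RACE stops admitting batches by the time OPT finishes, and distinguish whether OPT finishes before the time cutoff. We also adapt their ideas for progress within a batch, the decrease in population between estimates, bounding aborts in terms of $m$, cleanup, packets left over from a batch, the estimator, and the case $m=0$. None of their lemmas is assumed.

\head{Static Contention Resolution.} RACE calls the truncated sawtooth protocol of Bender, Kopelowitz, Pettie, and Young~\cite{BKPY}. Its completion guarantee, which~\cite{BCHY} also imports, is the only result we use beyond textbook tail bounds. Counting the successes in a backoff window is a standard balls-in-bins problem. Zhou, Calvert, and Young~\cite{ZCY} discuss it, also with the aim of simplifying proofs. We handle it by the familiar method of revealing the balls one at a time.

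\section{Algorithm Specification}\label{sec:alg}

This section restates the algorithm of~\cite{BCHY}.

\subsection{Preliminaries}

\noindent\textbf{Population Estimates.} To test a \defn{scale} $u$, every active packet transmits independently with probability $1/u$ in each of $h$ slow slots. The scale \defn{passes} if at least half of these slots are empty. A \defn{call} to the estimator tests $u=1,2,4,\ldots$ and stops at the first passing scale.

The initial call uses $h=2\lceil C(1+\log_2u)/2\rceil$ and returns $\nh=4u$. A later call uses $h=2\lceil C'\log(\nh)/2\rceil$, stops at $u=4\nh$ at the latest, and returns $\min\{u,\nh\}$. Thus every call takes $O(\log^2\nh)$ slots.

\head{The TSTB Primitive.} Truncated sawtooth backoff with parameter $z$, written $\mathrm{TSTB}(z)$, is a fixed sequence of windows. They contain $L(z)=O(z)$ opportunities in all, and the first contains $2z$. In each window, each remaining participant transmits in one independent, uniformly random opportunity. We use the guarantee of~\cite{BKPY} in the form that RACE specifies, where a constant number of repetitions is included if needed:
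\begin{equation}\label{eq:tstb}
\text{with at most $z$ participants, all succeed with probability }1-O(z^{-2}).
\end{equation}

\subsection{Algorithm Specification and Intuition}

After the initial call, the packets share an estimate $v=\nh$, a batch index $b=0$, a work counter $W=0$, and two cutoffs:
\[
\tp=\lceil c_{\mathrm{pop}}\nh/\rho\rceil,\qquad \tm=\max\{1,\lfloor\nh/64\rfloor\}.
\]
They repeatedly execute the first applicable rule below, where $t$ is the time since the start.
\begin{enumerate}[itemsep=1pt]
\item If $t\ge\tm$, enter cleanup with guess $\nh$.
\item If $v\le\max\{\tp,2\lambda\rho\}$, enter cleanup with guess $v$.
\item If $W\ge\delta v$, call the estimator, abandoning the call if time $\tm$ arrives. If it returns, store the result in $v$ and set $W\gets0$.
\item If the fast channel is available, run a round of \defn{size} $x=\min\{\rho+b,\lfloor v/\lambda\rfloor\}$.
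\item Otherwise, run the next slot of $\mathrm{TSTB}(2v)$ on the slow channel, and add one to $W$ if a packet succeeds. This execution restarts when it ends and after each new estimate.
\end{enumerate}

\head{Rounds.} In a \defn{round}, each active packet independently joins each one of the subchannels with probability $x/v$, and stays behind with the remaining probability $1-\lambda x/v$. Those that join enter as one batch. Each subchannel runs a fresh $\mathrm{TSTB}(2x)$ for $D(x)=\lceil L(2x)/\rho\rceil$ slots, after which its remaining packets return. Packets evicted earlier wait on the slow channel.

An idle slot and a reporting slot complete the round. In the reporting slot, the packets that were evicted early transmit. If there are any, the round is \defn{aborted} and $b\gets0$. Otherwise it is \defn{certified}, $b\gets b+1$, and $W\gets W+\lambda x$. A large batch is therefore risked only after many certified rounds.

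\head{Cleanup.} Given a guess $g$, the packets run $\mathrm{TSTB}(z)$ on the slow channel for $z=z_0,2z_0,4z_0,\ldots$ until all succeed, where $z_0=\max\{g,s_{\min}\}$. They never use the fast channel again.

\section{Technical Overview}

We describe the two steps that differ most from~\cite{BCHY}. The appendix gives the complete proof.

\head{Tracking Progress.} Suppose a call returns $v$, and consider the population when the next call starts. If it is below $v/64$, then $\Omega(v)$ packets have succeeded. Otherwise it was at least $v/64$ throughout, so every certified round delivered a constant fraction of its credit. Since the credit reached $\delta v$, again $\Omega(v)$ packets have succeeded. Hence the estimates sum to $O(n)$, and the sizes of the certified rounds sum to $O(n/\lambda)$.

Aborted rounds play no part in this argument. It removes the simultaneous induction of~\cite[Lemma~5]{BCHY}, together with the upper bound on batch sizes, the per-epoch charging bound, and the inequalities among constants that support that induction.

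\head{Aborted Rounds.} Each abort uses up an iteration. Fewer than $n/(\Ca\rho)$ iterations end before OPT's last slot, since otherwise they alone could carry all the packets. This bounds the time lost to aborted rounds of the minimum size. Larger ones are paid for by the increments of $b$. We thus avoid the case analyses of consecutive aborts in~\cite[Lemmas~3 and~4]{BCHY}.

\head{Combining the Bounds.} Until cleanup, every slot in which OPT can use the fast channel is a slot that RACE spends in a call or a round. There are too few of these for OPT to finish before $\tm$, unless RACE has already finished or entered cleanup. This gives the latency bound. It also leaves at most $m+1$ aborts, and so $O(\sqrt{mn})$ rounds, which gives the switching bound.

\section{Conclusion and Future Work}

The guarantees of RACE follow from the accuracy of each estimate at the time it is made. The telescoping argument uses the fact that the population never grows, so packet arrivals would need a further idea. The tight joint dependence of the switching cost on $\rho$ and $m$, asked for in~\cite{BCHY}, is not settled here.

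\appendix

\section{Supporting Analysis}

\subsection{Execution Details}

Fix an instance and let $T=\Lat(\OPT,I)$, so that $T\ge n/(\rho+1)$. Fix any $c\ge3$ and put $\eps=n^{-c}$. We assume that $n$ is large unless stated otherwise. If the last packet succeeds during a call or round, the analysis lets that call or round run to its end. All random choices for a round are regarded as drawn at its start.

By Rules 2 and 4 and the bound $L(z)=O(z)$, every round satisfies
\begin{equation}\label{eq:size}
\rho\le x\le\rho+b,\qquad \lambda x\le v\le\nh,\qquad D(x)+2\le\ell x/\rho,
\end{equation}
where $\ell$ is a constant depending only on TSTB. Let $A$ be the number of certified rounds and $V$ the sum of their sizes. Certification raises $b$ by one and an abort resets it to zero. Hence, taking $b$ at the start of each round,
\begin{equation}\label{eq:b}
\sum_{\text{aborted rounds}}b\ \le\ A\ \le\ V/\rho.
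\end{equation}

Besides the Chernoff bounds for binomial variables, we use one case of the Azuma--Hoeffding inequality~\cite{MU}.
\begin{itemize}
\item[(H)] Suppose $h$ events are revealed in order, and the $i$th has probability at most $p_i$ given any past. Then the probability that at least $\sum_ip_i+h/8$ of them occur is at most $e^{-h/32}$.
\end{itemize}

\subsection{Fresh-Window Estimates}

\begin{lemma}\label{lem:round}
Suppose a round starts with population $r\le v$. Given any past, both of the following hold with probability at least $1-\eps$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item No subchannel receives more than $2x$ packets.
\item If $r\ge v/64$, then at least $\lambda x/512$ packets would succeed in the absence of an eviction.
\end{enumerate}
\end{lemma}

\begin{proof}
The load of a subchannel is binomial with mean at most $x$, so (a) fails with probability at most $\lambda e^{-x/3}$. Now let $r\ge v/64$. The total load $y$ is binomial with mean at least $\lambda x/64$, so $y<\lambda x/128$ with probability at most $e^{-\lambda x/512}$.

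Condition on a value $y\in[\lambda x/128,2\lambda x]$. In the first window, the $y$ packets choose independently and uniformly among $4\lambda x\ge2y$ pairs of a subchannel and a mini-slot. The $i$th packet repeats an earlier choice with probability at most $(i-1)/(2y)$, and these bounds sum to at most $y/4$. By (H), there are fewer than $3y/8$ repeats, except with probability $e^{-y/32}$. Each repeat spoils at most two packets, so at least $y/4\ge\lambda x/512$ succeed.

Since $x\ge\rho\ge c_\rho\log n$, the total failure probability is at most $(\lambda+2)e^{-\rho/4096}\le\eps$.
\end{proof}

\head{The Good Event.} The initial call \defn{errs} if $\nh\notin[n,32n]$. A later call errs if it returns a value outside $[s,32r]$, where $r$ and $s$ are the populations at its start and end. A round errs if it starts with population at most $v$ and violates (a) or (b). Let $G$ be the event that nothing errs. It is determined before cleanup begins.

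If the initial call does not err, then
\begin{equation}\label{eq:time}
n/128\le\tm\le n/2,
\end{equation}
so at most $n/2$ further calls and rounds start. Lemma~\ref{lem:round} and the estimator bounds of Lemma~\ref{lem:est} then give $\Pr(\neg G)\le n\eps$ by a union bound.

On $G$, the population never exceeds the current estimate $v$, because it does not when $v$ is returned and it never grows. In particular, (a) and (b) hold for every round.

\subsection{Total Work and Measurement Frequency}

\begin{lemma}\label{lem:work}
On $G$, we have $V\le1024n/(\delta\lambda)$, and calls occupy $O(\log^3n)$ slots in total.
\end{lemma}

\begin{proof}
Number the calls that return $0,\ldots,q$. Call $j$ starts with population $r_j\ge1$ and returns $v_j\le32r_j$. \defn{Epoch} $j$ runs from its return until the next call, cleanup, or termination. Set $r_{q+1}=0$. We claim that
\begin{equation}\label{eq:drop}
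r_j-r_{j+1}\ge\delta v_j/512\qquad(0\le j\le q).
\end{equation}

If $r_{j+1}<v_j/64$, this follows from $r_j\ge v_j/32$. Otherwise $j<q$, and the population is at least $v_j/64$ throughout epoch $j$. In a certified round no active packet is evicted early, so (b) gives at least $\lambda x/512$ successes for the $\lambda x$ added to $W$. Rule 5 adds to $W$ only on a success. The epoch ends with $W\ge\delta v_j$, which proves~\eqref{eq:drop}.

Summing~\eqref{eq:drop} gives $\sum_jv_j\le512n/\delta$. In epoch $j$, the counter $W$ grows only while it is below $\delta v_j$, and by at most $v_j$ at a time. It therefore stays below $2v_j$, and so $\lambda V\le2\sum_jv_j\le1024n/\delta$.

For $j<q$ we have $v_j\ge r_{j+1}$, so~\eqref{eq:drop} gives $r_j\ge(1+\delta/512)r_{j+1}$. Hence $q=O(\log n)$. At most one call is abandoned, and each call takes $O(\log^2n)$ slots.
\end{proof}

\subsection{Aborted Rounds and Early Cutoff}

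Let $J$ be the number of aborted rounds that start before time $T$.

\begin{lemma}\label{lem:abort}
In every execution, $J\le1+\min\{m,\ n/(\Ca\rho)\}$.
\end{lemma}

\begin{proof}
Let $K$ iterations end by time $T-1$. An aborted round outlasts the iteration in which it starts, so different aborted rounds start in different iterations. For a round starting before $T$, that iteration either ends by $T-1$ or contains $T-1$. Thus $J\le K+1$.

An offline schedule can deliver any $\Ca\rho$ packets in each of the $K$ iterations. No schedule finishes by $T-1$, so $K\Ca\rho<n$. Moreover, OPT uses all $K$ iterations. Otherwise, the at most $\rho+1\le\Ca\rho$ packets of its last slot could be delivered in an unused one, again finishing by $T-1$. Thus $K\le m$.
\end{proof}

\begin{lemma}\label{lem:stop}
On $G$, if $T<\tm$, then RACE finishes or enters cleanup by time $T$. Consequently, on $G$, every round starts before $T$.
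\end{lemma}

\begin{proof}
The second claim follows from the first and Rule 1. Suppose the first fails. Then RACE spends each of the first $T$ slots in a call, in a round, or under Rule 5. A slot under Rule 5 begins with the fast channel unavailable, so OPT cannot use that channel during the slot. Let $S$ be the total length of the rounds that start before $T$. Counting OPT's deliveries, and using~\eqref{eq:time} and Lemma~\ref{lem:work}, we get
\begin{equation}\label{eq:service}
n\le n/2+\rho S+O(\rho\log^3n).
\end{equation}

By~\eqref{eq:size}, the certified rounds last at most $\ell V/\rho$ slots in total. An aborted round with $b\ge1$ lasts at most $\ell(\rho+b)/\rho\le2\ell b$ slots, so by~\eqref{eq:b} these rounds last at most $2\ell V/\rho$ in total. An aborted round with $b=0$ lasts $d=D(\rho)+2\le\ell$ slots. Since $\Ca\ge2d+4$, Lemma~\ref{lem:abort} gives
\[
\rho S\le3\ell V+\rho dJ
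\le3\ell V+\ell\rho+\frac{d}{2d+4}\,n
\le3\ell V+\ell\rho+\frac n2-\frac n{\ell+2}.
\]
Substitute this into~\eqref{eq:service}. By Lemma~\ref{lem:work} and $\rho=O(\sqrt n)$,
\[
\frac n{\ell+2}\le\frac{3072\,\ell}{\delta\lambda}\,n+o(n).
\]
This is false for large $n$ once $\lambda>3072\,\ell(\ell+2)/\delta$.
\end{proof}

\subsection{Cleanup and Worst-Case Bounds}

\begin{lemma}\label{lem:worst}
For every $n\ge2$, cleanup with population $r$ and guess $g$ takes $O(r+g)$ expected slots. Given any execution up to cleanup, the expected latency is $O(n+\nh)$ and the switching cost is $O(n\nh)$.
\end{lemma}

\begin{proof}
The cleanup executions with parameter below $r$ take $O(r)$ slots in total. The first parameter $z\ge r$ is $O(r+g)$. From then on, each execution fails with probability at most $1/4$, by~\eqref{eq:tstb} and the choice of $s_{\min}$. These executions take $\sum_{i\ge0}4^{-i}O(2^iz)=O(z)$ expected slots.

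The initial call takes $O(\nh)$ slots. Every later step before cleanup ends by $\tm\le\nh$, except possibly one round, which lasts at most $\ell\nh$ slots by~\eqref{eq:size}. Since $g\le\nh$, the latency bound follows. Finally, there are at most $\nh$ rounds, and each costs at most $n+1$.
\end{proof}

By Lemma~\ref{lem:est}(iii),
\[
E[(n+\nh)\mathbf 1_{\neg G}]\le33n\Pr(\neg G)+O(\eps)=O(1/n).
\]
Lemma~\ref{lem:worst} therefore shows that \emph{executions outside $G$ contribute $O(1)$ to both the expected latency and the expected switching cost}.

\begin{proposition}\label{prop:lat}
The expected latency of RACE is $O(T)$.
\end{proposition}

\begin{proof}
Fix an execution up to cleanup in which $G$ holds. If $T\ge\tm$, then $n+\nh=O(T)$ by~\eqref{eq:time}, and Lemma~\ref{lem:worst} applies. Otherwise, by Lemma~\ref{lem:stop}, RACE finishes or enters cleanup under Rule 2 by time $T$. In the latter case, the population and the guess are both at most $\max\{\tp,2\lambda\rho\}$. This is $O(n/\rho)=O(T)$ because $\rho=O(\sqrt n)$, so cleanup takes $O(T)$ expected slots.
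\end{proof}

\subsection{Switching Cost}

\begin{proposition}\label{prop:cost}
If $m\ge1$, the expected switching cost of RACE is $O(m\rho+\sqrt{mn})$.
\end{proposition}

\begin{proof}
It suffices to bound the contribution of $G$. On $G$, Lemmas~\ref{lem:abort} and~\ref{lem:stop} show that there are $J\le m+1$ aborted rounds in all.

\smallskip\noindent\emph{Admissions.} Let $\theta=\sqrt{n/m}$, so that $1\le\theta\le\sqrt n$. Between resets, no value of $b$ repeats, so at most $(J+1)\lceil\theta\rceil$ rounds have $b<\theta$. Every other round has size $\Omega(\theta)$, because $v>\tp=\Omega(\sqrt n)$ when it starts. At most $O(V/\theta)=O(n/\theta)$ of these are certified. Hence, on $G$, the number $A+J$ of rounds is at most a deterministic bound $B=O(\sqrt{mn})$. Each costs one admission.

\smallskip\noindent\emph{Returns from aborted rounds.} By Lemma~\ref{lem:round}(a), a round admits at most $2\lambda(\rho+b)$ packets on $G$. By~\eqref{eq:b}, aborted rounds return at most $2\lambda(\rho J+A)=O(m\rho+\sqrt{mn})$ packets.

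\smallskip\noindent\emph{Returns from certified rounds.} In the $i$th round, consider the subchannels of load at most $2x$. Let $R_i$ count the packets on them that an uninterrupted TSTB execution would leave active, with $R_i=0$ if there is no $i$th round. Without conditioning on $G$, \eqref{eq:tstb} bounds the expectation of $R_i$, given the past, by $2\lambda x\cdot O(x^{-2})=O(1)$. On $G$, certified rounds return at most $\sum_{i\le B}R_i$ packets, and this sum has expectation $O(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For bounded $n$, Lemmas~\ref{lem:worst} and~\ref{lem:est}(iii) make both expectations $O(1)$, so we may take $n$ large. Proposition~\ref{prop:lat} gives the latency bound. OPT pays for an admission in each iteration that it uses, so $\Cost(\OPT,I)\ge m$. For $m\ge1$, Proposition~\ref{prop:cost} then gives the stated ratio.

If $m=0$, then $T\ge n$. The fast channel is then unavailable at every boundary $t\le n-2$, since otherwise one packet could use it and all could finish by $n-1$. By~\eqref{eq:time}, RACE runs no round on $G$. Its cost is thus zero with probability at least $1-n^{1-c}$, and executions outside $G$ contribute $O(1)$ to the expectation.
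\end{proof}

\section{Estimation of \texorpdfstring{$n$}{n}}

\begin{lemma}\label{lem:est}
For sufficiently large $C$ and $C'$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For large $n$, the initial call errs with probability at most $\eps$.
\item For large $n$, given any past with $n\le\nh\le32n$, a later call errs with probability at most $\eps$.
\item For every $n\ge2$, the initial call ends almost surely, and $E[\nh\,\mathbf 1_{\{\nh>32n\}}]=O(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A test slot at scale $u$ is \emph{misleading} if it is empty although more than $u$ packets are active, or nonempty although at most $u/4$ are active. Given any past, this has probability at most $\max\{1/e,1/4\}<3/8$. A scale is \emph{bad} if at least half of its $h$ slots are misleading, which by (H) has probability at most $e^{-h/32}$. For large $C$ and $C'$, this is at most $p=\eps/n$ at every scale $u\ge\sqrt n$ of the initial call, and at every scale of a call as in (ii).

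A scale that is not bad has two properties. It passes if at most $u/4$ packets are active at its start. If it passes, then at most $u$ packets are active at its end.

(i) The scales below $8n$ take $O(\log^2n)$ slots, so at least $n/2$ packets stay active during them. A slot at a scale below $\sqrt n$ is therefore empty with probability at most $e^{-\sqrt n/2}$. Except with probability $O(\log^2n)(e^{-\sqrt n/2}+p)\le\eps$, no scale below $\sqrt n$ passes and no scale in $[\sqrt n,8n)$ is bad. The first passing scale then lies in $[n/2,8n)$, so $\nh\in[n,32n]$.

(ii) Except with probability $O(p\log n)\le\eps$, no scale is bad. Let $r$ and $s$ be the populations at the start and end of the call. The power of two in $[4r,8r)$ is at most $4\nh$, so a call that returns stops at a passing scale $u\in[s,8r)$. Since $\nh\ge n\ge s$, the result $\min\{u,\nh\}$ lies in the same range.

(iii) Let $u_0$ be the power of two in $[4n,8n)$. The initial call reaches scale $2^iu_0$ only if the preceding $i$ scales are bad, which has probability at most $p^i$. Hence it ends almost surely. Since $p\le1/16$, the expectation is at most $32n\sum_{i\ge1}(2p)^i=O(\eps)$.
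\end{proof}

\end{document}
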